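# A two-sided randomized algorithm for principal component analysis with optimal accuracy per round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for principal component analysis access an $m\times n$ matrix, $m\le n$, through a few rounds of multiplication by blocks of $l$ vectors. After $p$ rounds, the algorithm of Rokhlin, Szlam, and Tygert and its block Krylov successors can miss the best rank-$k$ spectral-norm error by a factor of order $(m/l)^{1/(2p-2)}$. We describe an algorithm that applies the matrix and its transpose concurrently and reduces this factor to order $(m/l)^{1/(2p)}$. We prove that no $p$-round algorithm has a smaller exponent. For square matrices, and for all shapes when $p$ is odd, we also determine the optimal leading constant and the optimal limiting probability of success.

**Key words.** PCA, low-rank approximation, subspace iteration, adaptivity, minimax error

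## 1. Introduction

The main computational task in principal component analysis (PCA) is to approximate a real $m\times n$ matrix $A$ by a matrix $B$ of small rank $k$. We assume that $m\le n$ and write $\sigma_1\ge\dots\ge\sigma_m$ for the singular values of $A$. The least possible spectral-norm error $\|A-B\|$ is $\sigma_{k+1}$, attained by truncating the singular value decomposition (SVD).

For large matrices, often only a few successive multiplications are affordable. By a *round* we mean the application of $A$ to at most $l$ vectors and of $A^T$ to at most $l$ vectors, all chosen before the round begins. A round is *one-sided* if it uses only one of $A$ and $A^T$. Any round can be carried out in one sweep through the entries of $A$, in any order, or in one parallel batch of forward and adjoint solves. If $A$ is symmetric, a round is a single block product. A *$p$-round algorithm* is any measurable, possibly randomized and adaptive, procedure that learns about $A$ only through $p$ rounds.

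Rokhlin, Szlam, and Tygert [21] proved that $p=2i+2$ one-sided rounds give, with high probability,

$$\|A-B\|\le 100\,l\left(\frac{m-k}{l}\right)^{1/(4i+2)}\sigma_{k+1}.\tag{1.1}$$

Later analyses of subspace iteration improved the prefactor and allowed odd $p$ [12, 11, 26, 4, 25]. For $l\ge2k$ they give an error of order

$$(m/l)^{1/(2p-2)}\,\sigma_{k+1}.\tag{1.2}$$

For positive semidefinite matrices, Nyström variants reach the exponent $1/(2p-1)$ [25]. Block Krylov iteration converges much faster once $p$ exceeds $\log m$ [17, 25], but for fixed $p$ it does not improve the exponent in (1.2); see Corollary 5.2. Lower bounds are known for the number of products [23, 1, 28] or rounds [13] needed for nearly optimal or constant-factor accuracy. Epperly and Webber [10] identify minimax-optimal embeddings within the randomized SVD.

For $p\ge2$ and $2k\le l\le m/2$, our algorithm uses $p$ rounds and returns a matrix $B$ of rank at most $k$ such that

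$$\|A-B\|\le C\Big(\sigma_{k+1}^{2p}+\frac1l\sum_{j>k}\sigma_j^{2p}\Big)^{1/(2p)}\le 2C\,(m/l)^{1/(2p)}\,\sigma_{k+1}\tag{1.3}$$

with probability at least $1-13e^{-l/2}$, where $C$ is an absolute constant. Thus **the exponent $1/(4i+2)$ in (1.1) becomes $1/(4i+4)$**, with the same number of rounds and the same order of arithmetic and storage. Two rounds give $m^{1/4}$ in place of $m^{1/2}$, and four give $m^{1/8}$ in place of $m^{1/6}$. Any $l>k$ is allowed, at the price of a constant depending on $l$.

The worst-case bound in (1.3) is optimal up to an absolute constant. We also find the exact asymptotic answer. For $p\ge2$, define

$$c_p=\sqrt{\frac{(p-1)^{1-1/p}}{p}},\qquad C_p=2^{1/p-1}c_p,\tag{1.4}$$

so that $C_2=1/2$. Let $\Phi(x)$ be the probability that the least singular value of a $k\times l$ Gaussian matrix is at least $x$. For fixed $p\ge2$, $k<l$, and $x>0$, we prove that

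$$\lim_{m\to\infty}\ \sup_{p\text{-round algorithms}}\ \inf_{A}\ \mathbb P\Big\{\|A-B\|\le C_p\Big(\frac{\sqrt m}{x}\Big)^{1/p}\sigma_{k+1}\Big\}=\Phi(x)^2,\tag{1.5}$$

provided that $n=m$ or $p$ is odd. One explicit algorithm attains the limit for every $x$. For even $p$ and $n>m$, we determine the leading constant only to within a factor of 2.

Bjarkason [4] observed that the last product in subspace iteration improves one singular subspace but not the other. Running two independent iterations from opposite sides improves both. The difficulty is that no round then remains for projecting $A$ onto these subspaces. We recover the missing small matrix from inner products between the two iterations.

Several ingredients have precedents. The recovery formula descends from the single-pass, or generalized Nyström, approximation [27, 7, 18]. Zhou and Tao [29] combined such a formula with powers of $A$, and truncation of its core appears in [18, 19]. The shrinkage that we apply to the sketches is used in probabilistic PCA [24] and in Frequent Directions [16]. Correcting for the angles between true and observed singular vectors is familiar from spiked models [15, 22]. Our last step is the completion theorem of Parrott [20] and of Davis, Kahan, and Weinberger [9]. The lower bound adapts the reduction to Krylov spaces of [6] and the Chebyshev spectrum of [1].

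The gain amounts to one round, so it matters when rounds are few. When $p$ is comparable to $\log(m/l)$ or larger, one should use the block Krylov approximation, which can be formed from the same products. All our results assume exact arithmetic. The constants in the lower-order terms are large, and we report no numerical experiments.

All matrices below are real. A *Gaussian matrix* has independent standard normal entries. We write $\sigma_j(M)$ for the $j$th greatest singular value of $M$, $\|M\|_F$ for its Frobenius norm, and $M^+$ for its pseudoinverse. The orthogonal projector onto a subspace $\mathcal K$, or onto the range of a matrix $Y$, is $\Pi_{\mathcal K}$ or $\Pi_Y$. Throughout, $1\le k<l$.

Section 2 gathers known facts, and Section 3 states the main lemmas. Section 4 presents and analyzes the algorithm, and is a good place to start reading. Section 5 proves optimality. The appendix, Section 6, proves the lemmas of Section 3.

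## 2. Preliminaries

This section records facts about general matrices, Gaussian matrices, and Chebyshev polynomials.

### 2.1. Norms of general matrices

For positive semidefinite $P$ and $Q$, we have [3, Theorem X.1.1]

$$\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}.\tag{2.1}$$

The following lemma is a case of the completion theorem of [20, 9]. We give the proof because the algorithm uses the formula.

**Lemma 2.1.** *Suppose that $J$, $\Theta$, and $\Theta'$ are $k\times k$ matrices, the last two diagonal. Define*

$$\mu=\max(\|\sin\Theta\,J\|,\|J\sin\Theta'\|),\qquad D=\sin\Theta\,J\sin\Theta',$$

$$D_1=\cos\Theta\,J\sin\Theta',\qquad D_2=\sin\Theta\,J\cos\Theta',$$

$$K=\cos\Theta\,J\cos\Theta'+D_1(\mu^2I-D^TD)^+D^TD_2.\tag{2.2}$$

*Then,*

$$\left\|\begin{pmatrix}\cos\Theta\\ \sin\Theta\end{pmatrix}J\begin{pmatrix}\cos\Theta'&\sin\Theta'\end{pmatrix}-\begin{pmatrix}K&0\\0&0\end{pmatrix}\right\|=\mu.$$

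*Proof.* The second block row and column have norms $\|\sin\Theta\,J\|$ and $\|J\sin\Theta'\|$, so the norm is at least $\mu$. Let $R=(\mu^2I-D^TD)^{1/2}$ and $R_*=(\mu^2I-DD^T)^{1/2}$. Since $D_1^TD_1\preceq R^2$ and $D_2D_2^T\preceq R_*^2$, the matrices $P=D_1R^+$ and $Q=R_*^+D_2$ are contractions with $D_1=PR$ and $D_2=R_*Q$. As $D^TR_*^+=R^+D^T$, the matrix in question equals

$$\begin{pmatrix}P&0\\0&I\end{pmatrix}\begin{pmatrix}-D^T&R\\R_*&D\end{pmatrix}\begin{pmatrix}Q&0\\0&I\end{pmatrix}.$$

The middle factor is $\mu$ times an orthogonal matrix, because $DR=R_*D$. ∎

### 2.2. Singular values of random matrices

The following lemma lists the Gaussian estimates that we need.

**Lemma 2.2.** *Suppose that $G$ is a $d\times l$ Gaussian matrix, $D$ is a fixed matrix with $d$ columns, $t>0$, and $g=2\sqrt l+t$. Then:*

(a) *$\|DG\|\le\|D\|_F+(\sqrt l+t)\|D\|$, except with probability at most $e^{-t^2/2}$.*

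(b) *If $d\ge l$, then $\sigma_l(G)\ge\sqrt d-\sqrt l-t$, except with probability at most $e^{-t^2/2}$.*

(c) *If $D$ is positive semidefinite, then $\|G^TDG-(\operatorname{tr}D)I\|\le3g(\|D\|_F+g\|D\|)$, except with probability at most $2e^{-t^2/2}$.*

(d) *If $d=k+1$ and $\kappa>0$, then $\sigma_{k+1}(G)\ge g/\kappa$, except with probability at most*

$$\delta=\frac1{\sqrt{2\pi(l-k)}}\left(\frac{e\sqrt l\,g}{(l-k)\kappa}\right)^{l-k}.\tag{2.3}$$

*Proof.* For (a), see [12, Propositions 10.1 and 10.3]. For (b), see [8, Theorem II.13]. Part (d) is from [5], in the form quoted in [21, Section 2.2].

For (c), Lemma 1 of [14] shows that a fixed unit vector $v$ satisfies $|v^TG^TDGv-\operatorname{tr}D|\le2\|D\|_F\sqrt u+2\|D\|u$, except with probability at most $2e^{-u}$. The norm of a symmetric matrix is at most twice the greatest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net exists with at most $9^l$ points. Take $u=l\ln9+t^2/2\le0.55g^2$. ∎

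### 2.3. Chebyshev polynomials

Suppose that $p\ge2$. Differentiation shows that

$$\max_{x\ge0}\frac{x}{\sqrt{1+x^{2p}}}=c_p\le1,\quad\text{attained at }x=\xi_p=(p-1)^{-1/(2p)}.\tag{2.4}$$

Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $z_j=\cos((2j-1)\pi/(2p))$ be the roots of $T_p$. For $a\ge0$, define $\varphi_a(x)=\prod_{j=1}^p(x-az_j)$. This polynomial has the parity of $p$, and $\varphi_0(x)=x^p$. The following lemma gives its other relevant properties.

**Lemma 2.3.** *Suppose that $p\ge2$ and $a\ge0$. Then:*

(a) *$|\varphi_a(x)|\le2^{1-p}a^p$ for $0\le x\le a$.*

(b) *$\varphi_a(x)^2=\sum_{d=0}^p\beta_da^{2p-2d}x^{2d}$, where $\sum_d|\beta_d|\le2^p$.*

(c) *For positive $x\ge a$, we have $(x-a)^p\le\varphi_a(x)\le x^p$, and $\psi(x)=\varphi_a(x)/x^p$ satisfies $x(1-\psi(x)^2)\le\sqrt{p/2}\;a$.*

*Proof.* Part (a) restates $|T_p|\le1$ on $[-1,1]$. By symmetry of the roots, $\varphi_a(x)^2=\prod_j(x^2-a^2z_j^2)$. This gives (b) and the first claim of (c). Since $\sum_jz_j^2=p/2$, it also gives $1-\psi^2\le pa^2/(2x^2)$. Finally, $1-\psi^2\le\sqrt{1-\psi^2}$. ∎

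## 3. Mathematical apparatus

This section states the lemmas behind Sections 4 and 5; their proofs are in the appendix. In Lemmas 3.1–3.5 we assume that $p\ge2$ and $2l\le m\le n$.

The following lemma bounds the part of a low-rank matrix that the range of a sketch misses.

**Lemma 3.1.** *Suppose that $U_1$ has $k$ orthonormal columns, $S$ is diagonal with positive entries that are at least $a\ge0$, and $G_1$ is $k\times l$ with $\sigma_k(G_1)\ge\omega>0$. Suppose further that $Y=U_1\varphi_a(S)G_1+N$, where $U_1^TN=0$. Then,*

$$\|(I-\Pi_Y)U_1S\|\le a+c_p(\|N\|/\omega)^{1/p}.$$

Let $Y=\sum_{j=1}^l\rho_ju_jw_j^T$ be an SVD of a matrix with $l$ columns, with $\rho_1\ge\dots\ge\rho_l$. Set $U=(u_1\cdots u_k)$ and $W=(w_1\cdots w_k)$. Define $\theta_j\in[0,\pi/2]$ by $\sin\theta_j=\rho_{k+1}/\rho_j$, reading $0/0$ as $0$, and set

$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k),\qquad F=\operatorname{diag}(\rho_1\cos\theta_1,\dots,\rho_k\cos\theta_k)\,W^T.\tag{3.1}$$

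We call $(U,\Theta,F)$ the *shrunken factors* of $Y$.

The following lemma shows that these factors determine the signal in $Y$, apart from one unknown orthonormal frame. The error depends only on how far the noise is from isotropic, however large the noise may be.

**Lemma 3.2.** *Suppose that $Y=Z+N$ has $l$ columns and at least $2l$ rows, where $\operatorname{rank}Z\le k$, $Z^TN=0$, and $\|N^TN-\alpha I\|\le\varepsilon^2$ for some $\alpha,\varepsilon\ge0$. Then, there is a matrix $U_\perp$ with $k$ orthonormal columns, orthogonal to the columns of $Y$ and of $U$, such that*

$$\|Z-(U\cos\Theta+U_\perp\sin\Theta)F\|\le4\varepsilon.$$

Given a threshold $\lambda\ge0$, let $M^\#$ be the pseudoinverse of the matrix obtained from $M$ by zeroing all singular values that are at most $\lambda$. The following lemma recovers $S$ from a perturbed sketch of $S^{2p-1}$. It needs no spectral gap and no bound on $\|S\|$.

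**Lemma 3.3.** *Suppose that $S$ is a positive diagonal $k\times k$ matrix, and $G_1$ and $H_1$ are $k\times l$ matrices with singular values in $[g/\kappa,g]$, where $g>0$ and $\kappa\ge1$. Suppose further that $M=H_1^TS^{2p-1}G_1+E$, with $\|E\|\le\lambda$ and $\lambda>0$. Define*

$$s_0=(\kappa\lambda/g^2)^{1/(2p-1)}.\tag{3.2}$$

*Then,*

$$\max\big(\|S^pG_1M^\#\|,\|M^\#H_1^TS^p\|\big)\le3\kappa s_0^{1-p}/g,\tag{3.3}$$

$$\|S^pG_1M^\#H_1^TS^p-S\|\le7\kappa s_0.\tag{3.4}$$

The following lemma assembles the preceding three into a deterministic error bound.

**Lemma 3.4.** *In the setting of Lemma 3.3, suppose that $S\succeq aI$ with $a\ge0$, and that $L=U_1SV_1^T$ is $m\times n$, where $U_1$ and $V_1$ have orthonormal columns. Set $\varepsilon=gs_0^p$ and $\omega=\min(\sigma_k(G_1),\sigma_k(H_1))$. Suppose further that*

$$Y=U_1\varphi_a(S)G_1+N,\qquad X=V_1\varphi_a(S)H_1+N',$$

*where $U_1^TN=0$, $V_1^TN'=0$, and, for some $\alpha\ge0$,*

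$$\|N^TN-\alpha I\|\le\varepsilon^2,\qquad\|N'^TN'-\alpha I\|\le\varepsilon^2.\tag{3.5}$$

*Let $(U,\Theta,F)$ and $(V,\Theta',F')$ be the shrunken factors of $Y$ and $X$. Let $J=FM^\#F'^T$, and define $K$ by (2.2). Then,*

$$\|L-UKV^T\|\le c_p\Big(\frac{\sqrt{\alpha+\varepsilon^2}}{\omega}\Big)^{1/p}+94\kappa s_0+(1+\sqrt{2p})\,a.\tag{3.6}$$

The following lemma supplies the hypotheses above with high probability. Its third estimate lets the algorithm choose $\lambda$ from the data.

**Lemma 3.5.** *Suppose that $G$ and $H$ are independent $m\times l$ Gaussian matrices, with first $k$ rows $G_1,H_1$ and remaining rows $G_2,H_2$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ and $\Sigma_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_m)$. Suppose further that $t>0$, $\kappa\ge1$, and $g=2\sqrt l+t$, and define*

$$\tau=\max\Big\{\sigma_{k+1},\ \Big(g^{-2}\sum_{j>k}\sigma_j^{4p-2}\Big)^{1/(4p-2)}\Big\}\le(m/l)^{1/(4p-2)}\sigma_{k+1}.\tag{3.7}$$

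*Then, with probability at least $1-10e^{-t^2/2}-3\delta$, where $\delta$ is given by (2.3), all of the following hold:*

(i) *The singular values of $G_1$ and $H_1$ lie in $[g/\kappa,g]$.*

(ii) *$\|H_2^T\Sigma_2^{2p-1}G_2\|\le2g^2\tau^{2p-1}$.*

(iii) *$\sigma_{k+1}(H^T\Sigma^{2p-1}G)\ge g^2\tau^{2p-1}/(4\kappa^2)$.*

(iv) *Both $G_2^T\Sigma_2^{2p}G_2$ and $H_2^T\Sigma_2^{2p}H_2$ are within $6g^2\tau^{2p}$ of $(\operatorname{tr}\Sigma_2^{2p})I$ in norm.*

For the lower bound, fix a diagonal $m\times m$ matrix $\Sigma$, and let $X^{(j)},Y^{(j)}$, $j\ge1$, be independent $m\times l$ Gaussian matrices. Starting from $\mathcal K_0=\mathcal K_0'=\{0\}$, define

$$\begin{aligned}\mathcal K_j&=(\mathcal K_{j-1}+\operatorname{ran}Y^{(j)})+\Sigma(\mathcal K'_{j-1}+\operatorname{ran}X^{(j)}),\\ \mathcal K'_j&=(\mathcal K'_{j-1}+\operatorname{ran}X^{(j)})+\Sigma(\mathcal K_{j-1}+\operatorname{ran}Y^{(j)}).\end{aligned}\tag{3.8}$$

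Thus $\mathcal K_p$ is spanned by the columns of $\Sigma^dY^{(j)}$ for even $d$ and $\Sigma^dX^{(j)}$ for odd $d$, where $j\le p$ and $0\le d\le p+1-j$. For $\mathcal K_p'$ the parities are exchanged. Both spaces have dimension at most $2p^2l$. Write $\Delta(\mathcal K)=\|(I-\Pi_{\mathcal K})\Sigma\|$.

The following lemma is a version of the reduction in [6, 1] that keeps exact count of the rounds.

**Lemma 3.6.** *Suppose that $p\ge1$, $m\ge6p^2l$, $z>0$, and $0<t<\sqrt{m/2}$. Suppose further that $A=U_A\Sigma V_A^T$, where $U_A$ and $V_A$ are independent Haar orthogonal matrices, and that $B$ is the output of a $p$-round algorithm. Then,*

$$\mathbb P\{\|A-B\|<z\sqrt{1-2t^2/m}\}\le\mathbb P\{\Delta(\mathcal K_p)<z,\ \Delta(\mathcal K'_p)<z\}+4e^{-t^2/2}.$$

*If the $p$ rounds are followed by a one-sided round on a prescribed side, then the bound holds with the first term on the right replaced by $\mathbb P\{\Delta(\mathcal K'_p+\operatorname{ran}X^{(p+1)})<z\}$.*

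## 4. Description of the algorithm

Subsection 4.1 gives the basic algorithm and proves (1.3). Subsection 4.2 counts its operations. Subsection 4.3 gives a variant with the optimal leading constant.

### 4.1. The algorithm

Suppose that $p\ge2$ and $2l\le m\le n$. Choose a parameter $\kappa\ge3$, which governs the probability of failure, and perform five steps.

1. Draw independent Gaussian matrices $X_0$ of size $n\times l$ and $Y_0$ of size $m\times l$. In rounds $j=1,\dots,p$, compute
$$Y_j=AX_{j-1},\qquad X_j=A^TY_{j-1}.$$
Form the $l\times l$ matrix $M=Y_{p-1}^TY_p$.
2. Set $Y=Y_p$, $X=X_p$, and $\lambda=8\kappa^2\sigma_{k+1}(M)$.
3. Compute the shrunken factors $(U,\Theta,F)$ of $Y$ and $(V,\Theta',F')$ of $X$, as in (3.1).
4. Compute the $k\times k$ matrix $J=FM^\#F'^T$, and then $K$ from (2.2).
5. Return $B=UKV^T$. An SVD of $K$ converts this into an SVD of $B$.

Informally, a flat tail of unit singular values contributes about $mI$ to $Y^TY$, and the shrinkage removes this contribution. The same tail contributes only about $\sqrt{ml}$ to $M$, because $Y_{p-1}$ and $Y_p$ come from independent starting blocks.

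The following theorem is the main upper bound.

**Theorem 4.1.** *Suppose that $p\ge2$, $k<l$, $2l\le m\le n$, $\kappa\ge3$, and $t>0$. Suppose further that $A$ is any $m\times n$ matrix and $B$ is the output of the algorithm. Let $g=2\sqrt l+t$, define $\delta$ and $\tau$ by (2.3) and (3.7), and set $\Lambda=100\kappa(16\kappa^3)^{1/(2p-1)}$.*

*Then, there is a random variable $\omega$ with $\mathbb P\{\omega\ge x\}=\Phi(x)^2$ for all $x>0$ such that, with probability at least $1-10e^{-t^2/2}-3\delta$, we have $\omega\ge g/\kappa$ and*

$$\|A-B\|\le c_p\Big(\frac1{\omega^2}\sum_{j>k}\sigma_j^{2p}\Big)^{1/(2p)}+\Lambda\tau.\tag{4.1}$$

*Proof.* Let $A=U_A\Sigma V_A^T$ be an SVD in which $U_A$ and $\Sigma$ are $m\times m$. For odd $p$, set $G=V_A^TX_0$ and $H=U_A^TY_0$. For even $p$, exchange these definitions. Then $G$ and $H$ are independent Gaussian matrices, and

$$Y_p=U_A\Sigma^pG,\qquad X_p=V_A\Sigma^pH,\qquad M=H^T\Sigma^{2p-1}G.\tag{4.2}$$

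Partition $U_A=(U_1\ U_2)$, $V_A=(V_1\ V_2)$, and $\Sigma=\operatorname{diag}(S,\Sigma_2)$ after index $k$. Set $L=U_1SV_1^T$ and $\omega=\min(\sigma_k(G_1),\sigma_k(H_1))$, which has the stated law.

First suppose that $\sigma_{k+1}=0$. Then $\lambda=0$, $\Theta=\Theta'=0$, and $B=YM^+X^T$. Delete from (4.2) the indices with $\sigma_j=0$. The remaining $G$ and $H$ almost surely have full row rank, so $M^+=G^+\Sigma^{1-2p}(H^T)^+$ and $B=A$.

Now suppose that $\sigma_{k+1}>0$, and work on the event of Lemma 3.5. The matrix $E=H_2^T\Sigma_2^{2p-1}G_2$ differs from $M$ by a matrix of rank $k$, so $\sigma_{k+1}(M)\le\|E\|$. By (ii) and (iii),

$$\|E\|\le2g^2\tau^{2p-1}\le8\kappa^2\sigma_{k+1}(M)\le16\kappa^2g^2\tau^{2p-1}.\tag{4.3}$$

Hence $\|E\|\le\lambda$, and the number $s_0$ in (3.2) satisfies

$$6\tau^{2p-1}\le s_0^{2p-1}\le16\kappa^3\tau^{2p-1}.\tag{4.4}$$

In particular, $s_0\ge\tau\ge\sigma_{k+1}$ and $\varepsilon^2=g^2s_0^{2p}\ge6g^2\tau^{2p}$. By (iv), the matrices $N=U_2\Sigma_2^pG_2$ and $N'=V_2\Sigma_2^pH_2$ satisfy (3.5) with $\alpha=\sum_{j>k}\sigma_j^{2p}$.

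Apply Lemma 3.4 with $a=0$. Since $\|A-L\|=\sigma_{k+1}\le\kappa s_0$ and $(\varepsilon/\omega)^{1/p}\le\kappa s_0$, we obtain

$$\|A-B\|\le c_p(\sqrt\alpha/\omega)^{1/p}+96\kappa s_0.$$

Together with (4.4), this gives (4.1). ∎

**Remark 4.2.** For $l\ge2k$, take $t=\sqrt l$ and $\kappa=45$. Then $\delta\le(6e/45)^{l-k}\le e^{-l/2}$ and $g/\kappa=\sqrt l/15$, while $\Lambda$ is bounded by an absolute constant. Since $\sigma_j^{4p-2}\le\sigma_{k+1}^{2p-2}\sigma_j^{2p}$ for $j>k$, we also have $\tau^{2p}\le\max(\sigma_{k+1}^{2p},\,l^{-1}\sum_{j>k}\sigma_j^{2p})$. This proves (1.3).

**Remark 4.3.** For the choice $l=k+12$ made in [21], take $t=9$ and $\kappa=4\sqrt l\,g$. With probability greater than $1-10^{-15}$,

$$\|A-B\|\le\big(c_p(16lm)^{1/(2p)}+\Lambda(m/l)^{1/(4p-2)}\big)\sigma_{k+1},$$

where $\Lambda$ depends only on $l$ and $p$.

### 4.2. Computational costs

Let $C_A$ and $C_{A^T}$ be the costs of applying $A$ and $A^T$ to one vector. Step 1 applies each to $pl$ vectors. Forming $M$, the shrunken factors, and the final SVD costs $O(l^2n)$, and the other operations cost $O(l^3)$. The total is

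$$pl\,(C_A+C_{A^T})+O(l^2n)$$

floating-point operations, with $O(ln)$ storage. This is about twice the number of products in [21] for the same $l$. Giving the earlier algorithms blocks of size $2l$ equalizes the counts and leaves their exponent unchanged.

### 4.3. A modified algorithm

Suppose now that $m=n$ or $p$ is odd. Let $\mathcal X$ and $\mathcal Y$ be the column spaces of $(X_0\cdots X_{p-1})$ and $(Y_0\cdots Y_{p-1})$. Step 1 determines $A\Pi_{\mathcal X}$ and $\Pi_{\mathcal Y}A$. Replace Step 2 by the following, which needs no further products and costs $O(p^2l^2n)$.

2′. Compute $a=\max(\sigma_{k+1}(A\Pi_{\mathcal X}),\sigma_{k+1}(\Pi_{\mathcal Y}A))$. Writing $\varphi_a(x)=\sum_jb_jx^j$, set

$$Y=\sum_{j=0}^pb_jY_j,\qquad X=\sum_{j=0}^pb_jX_j,\qquad\lambda=2^{p+1}\max\big(8\kappa^2\sigma_{k+1}(M),\ 2g\sqrt m\,a^{2p-1}\big).$$

The following theorem shows that this replaces $c_p$ by $C_p$ in the worst case.

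**Theorem 4.4.** *Suppose that the parameters are as in Theorem 4.1, that $m=n$ or $p$ is odd, and that $B$ is the output of the modified algorithm. Then, with the same $\omega$ and with probability at least $1-(4p+11)e^{-t^2/2}-3\delta$,*

$$\|A-B\|\le\Big(C_p\Big(\frac{\sqrt m}\omega\Big)^{1/p}+2\Lambda\Big(\frac ml\Big)^{1/(4p-2)}+\sqrt{2p}\Big)\sigma_{k+1}.\tag{4.5}$$

*Proof.* Keep the notation of the preceding proof. We have $a\le\sigma_{k+1}$, so the case $\sigma_{k+1}=0$ is unchanged. Assume that $\sigma_{k+1}>0$. By the parity of $\varphi_a$,

$$Y=U_A\varphi_a(\Sigma)G,\qquad X=V_A\varphi_a(\Sigma)H.$$

For even $p$, the constant term in the second identity uses $V_AV_A^T=I$, which holds because $m=n$.

We work on the intersection of three events: the event of Lemma 3.5; the event $\|Y_0\|\le\sqrt m+g$; and the event that Lemma 2.2(c) holds for both $G_2$ and $H_2$ with $D=\Sigma_2^{2d}$, for all $0\le d<p$. The intersection has the stated probability. None of these events refers to $a$, so the dependence of $a$ on the data is harmless.

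Set

$$\tau_a=\max\big(\tau,(\sqrt m/g)^{1/(2p-1)}a\big)\le(m/l)^{1/(4p-2)}\sigma_{k+1}.$$

By (4.3), we have $\|E\|\le\lambda$ and

$$12\cdot2^p\,\tau_a^{2p-1}\le s_0^{2p-1}\le2^{p+1}\cdot16\kappa^3\tau_a^{2p-1}.\tag{4.6}$$

Since $a^{2p-2d}\sigma_j^{2d}\le a^{2p}+\sigma_j^{2p}$, for $0\le d<p$ we have

$$a^{2p-2d}\|G_2^T\Sigma_2^{2d}G_2-(\operatorname{tr}\Sigma_2^{2d})I\|\le3g\big(\sqrt m\,a^{2p}+\|\Sigma_2^{2p}\|_F+g\sigma_{k+1}^{2p}\big)\le9g^2\tau_a^{2p}.$$

The final bound also holds for $d=p$, by (iv), and the same estimates hold for $H_2$. Lemma 2.3(b) and (4.6) now show that $N=U_2\varphi_a(\Sigma_2)G_2$ and $N'=V_2\varphi_a(\Sigma_2)H_2$ satisfy (3.5), with $\alpha=\sum_{j>k}\varphi_a(\sigma_j)^2$.

It remains to bound $\alpha$. Let $\tilde A=A\Pi_{\mathcal X}$ for even $p$, and $\tilde A=\Pi_{\mathcal Y}A$ for odd $p$. Replacing $A$ by $\tilde A$ leaves the sequence $Y_0,X_1,Y_2,\dots$ unchanged through index $p$. Let $\tilde A=\tilde U\tilde\Sigma\tilde V^T$ be an SVD with $\tilde\Sigma$ of size $m\times m$. Then $Y=\tilde U\varphi_a(\tilde\Sigma)\tilde U^TY_0$ for even $p$, and $X=\tilde V\varphi_a(\tilde\Sigma)\tilde U^TY_0$ for odd $p$.

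At most $k$ singular values of $\tilde A$ exceed $a$. By Lemma 2.3(a), the $(k+1)$st singular value of the block just displayed is at most $2^{1-p}a^p(\sqrt m+g)$. By (3.5), its square is at least $\alpha-\varepsilon^2$. Since $ga^p\le\varepsilon$, it follows that

$$\sqrt{\alpha+\varepsilon^2}\le2^{1-p}\sqrt m\,\sigma_{k+1}^p+3\varepsilon.$$

Insert this into (3.6), and use $(3\varepsilon/\omega)^{1/p}\le\kappa s_0$ and $a+\sigma_{k+1}\le\kappa s_0$. We obtain

$$\|A-B\|\le C_p(\sqrt m/\omega)^{1/p}\sigma_{k+1}+96\kappa s_0+\sqrt{2p}\,\sigma_{k+1}.$$

Since $p+1\le2p-1$, (4.6) yields (4.5). ∎

## 5. Optimality

This section proves lower bounds for all algorithms that access $A$ through rounds. Algorithms with other access to the entries, such as those forming $A^TAX$ in one sweep through the rows [4], are outside its scope.

The following theorem places no restriction on the rank of the output.

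**Theorem 5.1.** *Suppose that $p\ge1$, $k<l$, $m\le n$, $s\ge1$, and $t,x>0$. Set $r=\lfloor(m-k)/p\rfloor$ and $h=3\sqrt{pl}+t$. Suppose further that $r\ge4h^2$, and set $\eta=h/\sqrt r$.*

*Then, there is a random $m\times n$ matrix $A$ with $\sigma_{k+1}=1$ such that every $p$-round algorithm satisfies*

$$\|A-B\|\ge(1-\eta)^2\,s\left(1+\frac{4^{p-1}s^{2p}}{pr}\Big(x^2+\frac{ph^2}{s^2}\Big)\right)^{-1/2},\tag{5.1}$$

*except with probability at most $\Phi(x)^2+(p+5)e^{-t^2/2}$. If the $p$ rounds are followed by a one-sided round on a prescribed side, then the same holds with $\Phi(x)$ in place of $\Phi(x)^2$.*

*Proof.* By appending zero columns, we may assume that $n=m$. Let the diagonal of $\Sigma$ consist of $k$ copies of $s$, then $r$ copies of $|\cos(j\pi/p)|$ for each $j=0,\dots,p-1$, and then zeros. Take $A$ as in Lemma 3.6. That lemma applies because $m\ge4ph^2$.

Place the blocks $X^{(1)},Y^{(1)},\dots,X^{(p)},Y^{(p)},X^{(p+1)}$ side by side in a Gaussian matrix $\Gamma$, which has at most $3pl$ columns. Let $\Gamma_*$ be its first $k$ rows, and let $\Gamma_j$ be the $r$ rows belonging to index $j$. By Lemma 2.2(a,b), except with probability at most $(p+1)e^{-t^2/2}$,

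$$\|\Gamma_*\|\le h,\qquad\sigma_{\min}(\Gamma_j)\ge(1-\eta)\sqrt r\quad(0\le j<p).$$

Every $u\in\mathcal K_p$ can be written as $u=\sum_{d=0}^pT_d(\Sigma)\Gamma v_d$, with two properties:

- The vector $v_p$ is supported on a single block, namely $X^{(1)}$ for odd $p$ and $Y^{(1)}$ for even $p$.
- Each coordinate of the vector polynomial $q(\zeta)=\sum_dT_d(\zeta)v_d$ is even or odd, so $\|q(-\zeta)\|=\|q(\zeta)\|$.

Let $u_2$ consist of the last $m-k$ entries of $u$. The discrete orthogonality of cosines gives

$$\|u_2\|^2\ge\frac{(1-\eta)^2r}2\sum_{j=0}^{2p-1}\Big\|q\Big(\cos\frac{j\pi}p\Big)\Big\|^2=(1-\eta)^2pr\Big(\|v_0\|^2+\frac12\sum_{0<d<p}\|v_d\|^2+\|v_p\|^2\Big).\tag{5.2}$$

Suppose that the first $k$ rows of the distinguished block have least singular value at most $x$. Let $w$ be a corresponding unit left singular vector, and pad it with zeros to obtain $y\in\mathbb R^m$. Then

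$$|y^Tu|\le x\,T_p(s)\|v_p\|+h\sum_{d<p}T_d(s)\|v_d\|.$$

For $d\ge1$ we have $T_d(s)\le2^{d-1}s^d$, and hence $1+2\sum_{0<d<p}T_d(s)^2\le p(2s)^{2p-2}$. The Cauchy–Schwarz inequality and (5.2) give

$$|y^Tu|^2\le Q\|u_2\|^2,\qquad Q=\frac{4^{p-1}s^{2p}(x^2+ph^2/s^2)}{(1-\eta)^2pr}.$$

Since $\|u\|^2\ge|y^Tu|^2+\|u_2\|^2$, we get $\|\Pi_{\mathcal K_p}y\|^2\le Q/(1+Q)$. As $\Sigma y=sy$, it follows that $\Delta(\mathcal K_p)\ge s/\sqrt{1+Q}$.

The same argument applies to $\mathcal K_p'+\operatorname{ran}X^{(p+1)}$, and hence to $\mathcal K'_p$, with the other first-round block distinguished. The two blocks are independent, and each fails our supposition with probability $\Phi(x)$. Apply Lemma 3.6 with $z=s/\sqrt{1+Q}$, noting that $\sqrt{1-2t^2/m}\ge\sqrt{1-2\eta^2}\ge1-\eta$. This gives (5.1). ∎

The following corollary shows that the worst-case order in (1.3) is optimal, uniformly in all parameters.

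**Corollary 5.2.** *Suppose that $p\ge1$ and $k<l\le m\le n$. Suppose further that an algorithm uses $p$ rounds, possibly followed by a one-sided round on a prescribed side, and returns $B$ of rank at most $k$. Then, for some $A$ with $\sigma_{k+1}=1$,*

$$\mathbb P\Big\{\|A-B\|\ge\tfrac1{70}(m/l)^{1/(2p)}\Big\}\ge0.99.$$

*The restriction on the rank is unnecessary when $(m/l)^{1/(2p)}>70$.*

*Proof.* If $(m/l)^{1/(2p)}\le70$, use $\|A-B\|\ge\sigma_{k+1}$. Otherwise $m\ge288p^2l$. Take

$$t=3\sqrt{pl},\qquad x=h=6\sqrt{pl},\qquad s=\tfrac12(6p)^{-1/p}(m/l)^{1/(2p)}\ge\tfrac1{12}(m/l)^{1/(2p)}.$$

Then $s\ge1$, $pr\ge m/2$, and $r\ge4h^2$. The quantity raised to the power $-1/2$ in (5.1) is at most 2, and $\Phi(h)\le e^{-t^2/2}$. So the error is at least $s/(4\sqrt2)$, except with probability at most $(p+6)e^{-9p}<0.01$. Averaging over $A$ yields a fixed matrix with this property. ∎

Subspace iteration and block Krylov iteration end with a one-sided round. Corollary 5.2, with $p-1$ in place of $p$, therefore shows that no reanalysis or postprocessing of their products can improve the exponent in (1.2).

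The following corollary identifies the optimal constant and probability of success.

**Corollary 5.3.** *Suppose that $p\ge2$, $k<l$, and $x>0$ are fixed, and that $m\to\infty$ with $n\ge m$, where $n=m$ if $p$ is even. Then, (1.5) holds. The algorithm of Subsection 4.3, with $t=\ln m$ and $\kappa=\ln^2m$, attains the limit.*

*Proof.* For these parameters, the failure probability in Theorem 4.4 tends to zero. The last two terms in the parentheses of (4.5) are $o(m^{1/(2p)})$, because $4p-2>2p$. Hence, for every $x'>x$, the algorithm succeeds with probability at least $\Phi(x')^2-o(1)$, uniformly in $A$.

Conversely, fix $x'\in(0,x)$. Apply Theorem 5.1 with $x'$ in place of $x$, with $t=\ln m$, and with $s=\xi_p(2^{1-p}\sqrt m/x')^{1/p}$. Then $\eta\to0$, $h/s\to0$, and $pr/m\to1$. By (2.4), the right-hand side of (5.1) is $(1+o(1))C_p(\sqrt m/x')^{1/p}$, which eventually exceeds the error allowed in (1.5). So the supremum in (1.5) is at most $\Phi(x')^2+o(1)$.

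Let $x'\to x$ in both bounds, using the continuity of $\Phi$. ∎

The converse half of this proof holds for all $n\ge m$. For even $p$ and $n>m$, it and Theorem 4.1 place the optimal constant between $C_p$ and $c_p<2C_p$.

## 6. Appendix

Here we prove the six lemmas of Section 3.

*Proof of Lemma 3.1.* Let $y$ be a unit vector orthogonal to the range of $Y$, and set $w=U_1^Ty$ and $\nu=\|N\|$. It suffices to bound $\|Sw\|$. From $Y^Ty=0$ and $U_1^TN=0$, we get $G_1^T\varphi_a(S)w=-N^T(y-U_1w)$. By Lemma 2.3(c),

$$\omega^2\|(S-aI)^pw\|^2\le\nu^2(1-\|w\|^2).$$

If $\nu=0$, then $(S-aI)w=0$. Otherwise,

$$\sum_jw_j^2\Big(1+\frac{\omega^2}{\nu^2}(S_{jj}-a)^{2p}\Big)\le1,$$

and (2.4) gives $\|(S-aI)w\|\le c_p(\nu/\omega)^{1/p}$. The triangle inequality finishes the proof. ∎

*Proof of Lemma 3.2.* For any admissible $U_\perp$, set $\hat Z=(U\cos\Theta+U_\perp\sin\Theta)F$ and $\hat N=Y-\hat Z$. Direct calculation gives $Y^T\hat Z=\hat Z^T\hat Z=F^TF$. Thus

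$$Y^T\hat N=\hat N^T\hat N=Y^TY-F^TF,\qquad Y^TN=N^TN.\tag{6.1}$$

Since $Y^TY=Z^TZ+N^TN$ and $\operatorname{rank}Z\le k$, the numbers $\rho_{k+1}^2,\dots,\rho_l^2$ lie in $[\alpha-\varepsilon^2,\alpha+\varepsilon^2]$. Every eigenvalue of $Y^TY-F^TF$ is one of these numbers. Therefore,

$$\|N^TN-\hat N^T\hat N\|\le2\varepsilon^2,\qquad\max(\|N\|,\|\hat N\|)\le\sqrt{\alpha+\varepsilon^2}.\tag{6.2}$$

If $\alpha\le2\varepsilon^2$, then $\|Z-\hat Z\|=\|N-\hat N\|\le2\sqrt3\,\varepsilon$, and we are done.

Otherwise $\rho_l^2\ge\alpha-\varepsilon^2>0$, and (6.1) and (6.2) give

$$\|\Pi_Y(Z-\hat Z)\|=\|\Pi_Y(N-\hat N)\|\le\frac{2\varepsilon^2}{\sqrt{\alpha-\varepsilon^2}}\le2\varepsilon.\tag{6.3}$$

Let $P=(I-\Pi_Y)Z=-(I-\Pi_Y)N$ and $\hat P=(I-\Pi_Y)\hat Z=U_\perp\sin\Theta\,F$. We have $P^TP=N^TN-(\Pi_YN)^T\Pi_YN$, and likewise with hats. By (6.2) and (6.3),

$$\|P^TP-\hat P^T\hat P\|\le2\varepsilon^2+4\varepsilon^2\sqrt{\frac{\alpha+\varepsilon^2}{\alpha-\varepsilon^2}}\le(2+4\sqrt3)\varepsilon^2\le9\varepsilon^2.$$

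The matrix $(\hat P^T\hat P)^{1/2}=W\sin\Theta\,F$ does not depend on $U_\perp$. Since $Y$ has at least $2l$ rows, there is a polar decomposition $P=O(P^TP)^{1/2}$ in which $O$ has $l$ orthonormal columns orthogonal to the range of $Y$. Choose $U_\perp=OW$. Then $\hat P=O(\hat P^T\hat P)^{1/2}$, and (2.1) gives $\|P-\hat P\|\le3\varepsilon$. With (6.3), this yields $\|Z-\hat Z\|\le\sqrt{13}\,\varepsilon$. ∎

*Proof of Lemma 3.3.* Set $M_0=M-E$ and $R=S^pG_1M^\#H_1^TS^p-S$. We have $\|M^\#\|\le1/\lambda$, and $MM^\#$ and $M^\#M$ are orthogonal projectors. Hence $\|M_0M^\#\|\le2$ and $\|M^\#M_0\|\le2$. Moreover,

$$H_1^TS^{p-1}RS^{p-1}G_1=M_0M^\#M_0-M_0=(MM^\#M-M)+E-EM^\#M-MM^\#E+EM^\#E$$

has norm at most $5\lambda$. Multiplying by pseudoinverses of $H_1^T$ and $G_1$ gives

$$\|S^{2p-1}G_1M^\#\|\le2\kappa/g,\qquad\|S^{p-1}RS^{p-1}\|\le5\kappa s_0^{2p-1}.\tag{6.4}$$

Let $P_+$ project onto the coordinates with $S_{jj}>s_0$, and let $P_-=I-P_+$. Then

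$$\|P_+S^pG_1M^\#\|\le2\kappa s_0^{1-p}/g,\qquad\|P_-S^pG_1M^\#\|\le gs_0^p/\lambda=\kappa s_0^{1-p}/g.\tag{6.5}$$

The corresponding bounds hold for $M^\#H_1^TS^pP_\pm$. This proves (3.3).

By (6.4), $\|P_+RP_+\|\le5\kappa s_0$. Since $\|H_1^TS^pP_-\|\le gs_0^p$, (6.5) gives $\|P_+RP_-\|\le2\kappa s_0$ and $\|P_-RP_-\|\le(\kappa+1)s_0$. Symmetrically, $\|P_-RP_+\|\le2\kappa s_0$. Adding the norms of the block-diagonal and off-diagonal parts proves (3.4). ∎

*Proof of Lemma 3.4.* Set $Z=U_1\varphi_a(S)G_1$ and $Z'=V_1\varphi_a(S)H_1$. Write $\varphi_a(S)=\psi(S)S^p$, where $\|\psi(S)\|\le1$. By (3.4) and Lemma 2.3(c),

$$\|ZM^\#Z'^T-L\|\le7\kappa s_0+\|\psi(S)^2S-S\|\le7\kappa s_0+\sqrt{p/2}\;a.$$

Lemma 3.2 provides $U_\perp$ and $V_\perp$ such that

$$\hat Z=(U\cos\Theta+U_\perp\sin\Theta)F,\qquad\hat Z'=(V\cos\Theta'+V_\perp\sin\Theta')F'$$

are within $4\varepsilon$ of $Z$ and $Z'$. Set $\hat L=\hat ZM^\#\hat Z'^T$. By (3.3),

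$$\|\hat L-ZM^\#Z'^T\|\le2\cdot4\varepsilon\cdot3\kappa s_0^{1-p}/g+16\varepsilon^2/\lambda=40\kappa s_0.$$

Therefore,

$$\|L-\hat L\|\le47\kappa s_0+\sqrt{p/2}\;a.\tag{6.6}$$

In the orthonormal frames $(U\ U_\perp)$ and $(V\ V_\perp)$, the difference $\hat L-UKV^T$ is the matrix of Lemma 2.1. Hence

$$\|\hat L-UKV^T\|=\mu=\max\big(\|(I-\Pi_Y)\hat L\|,\|\hat L(I-\Pi_X)\|\big).$$

It follows that

$$\|L-UKV^T\|\le2\|L-\hat L\|+\max\big(\|(I-\Pi_Y)L\|,\|L(I-\Pi_X)\|\big).$$

Bound the first term by (6.6). Bound the second by Lemma 3.1, using $\|N\|,\|N'\|\le\sqrt{\alpha+\varepsilon^2}$. This gives (3.6). ∎

*Proof of Lemma 3.5.* Set $D=\Sigma_2^{2p-1}$, $f=\|D\|_F$, and $b=\|D\|$, so that $\tau^{2p-1}=\max(b,f/g)$.

For (i), apply Lemma 2.2(a) to $G_1$ and $H_1$, and Lemma 2.2(d) to the first $k+1$ rows of $G$ and of $H$. Deleting one of these rows cannot decrease the least singular value. The failure probability is at most $2e^{-t^2/2}+2\delta$.

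For (ii), Lemma 2.2(a) gives $\|DG_2\|\le f+gb\le2g\tau^{2p-1}$. The range of $DG_2$ has dimension at most $l$ and is independent of $H_2$. So, by the same lemma, $H_2^T$ has norm at most $g$ on this range. The failure probability is at most $2e^{-t^2/2}$.

For (iii), we first show that

$$\sigma_{k+1}(\Sigma^{2p-1}G)\ge g\tau^{2p-1}/(4\kappa).\tag{6.7}$$

If $f\le4gb$, then $\tau^{2p-1}\le4b$, and the first $k+1$ rows already give the lower bound $bg/\kappa$. If $f>4gb$, then Lemma 2.2(c) gives, except with probability at most $2e^{-t^2/2}$,

$$G_2^TD^2G_2\succeq(f^2-3gbf-3g^2b^2)I\succeq(f^2/16)I,$$

which again implies (6.7).

Now let $Q$ hold the $k+1$ leading left singular vectors of $\Sigma^{2p-1}G$. Given $G$, the matrix $Q^TH$ is Gaussian, and

$$\sigma_{k+1}(H^T\Sigma^{2p-1}G)\ge\sigma_{k+1}(Q^TH)\,\sigma_{k+1}(\Sigma^{2p-1}G).$$

Lemma 2.2(d) yields (iii), with a further failure probability of at most $\delta$.

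For (iv), apply Lemma 2.2(c) twice, using $\|\Sigma_2^{2p}\|_F\le\sigma_{k+1}f\le g\tau^{2p}$. The failure probability is at most $4e^{-t^2/2}$. Summing the failure probabilities completes the proof. ∎

*Proof of Lemma 3.6.* We begin with a fact about conditioning. Suppose that a compact group preserves the law of $\xi$, and that $f$ is equivariant. Then the conditional law of $\xi$ given $f(\xi)$ is almost surely invariant under the stabilizer of $f(\xi)$.

To see this, let $\chi$ be Haar on that stabilizer given $\xi$, and let $\gamma$ be an independent Haar element of the whole group. Both $\xi'=\gamma\xi$ and $\gamma\chi\xi=(\gamma\chi\gamma^{-1})\xi'$ have the law of $\xi$, and $f$ takes the same value on them. Given $\gamma$ and $\xi$, the element $\gamma\chi\gamma^{-1}$ is Haar on the stabilizer of $f(\xi')$. So the conditional law equals its own average over the stabilizer, which proves the fact.

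Fix the random seed of the algorithm. We reveal more than it requests. Start with $\mathcal U_0=\mathcal V_0=\{0\}$. In round $j$, enlarge $\mathcal U_{j-1}$ and $\mathcal V_{j-1}$ by exactly $l$ dimensions each, to spaces $\mathcal U_j^-$ and $\mathcal V_j^-$ containing the queries to $A^T$ and to $A$, respectively. Use a fixed measurable rule for any padding. Reveal $A$ on $\mathcal V_j^-$ and $A^T$ on $\mathcal U_j^-$, and set

$$\mathcal U_j=\mathcal U_j^-+A\mathcal V_j^-,\qquad\mathcal V_j=\mathcal V_j^-+A^T\mathcal U_j^-.\tag{6.8}$$

Let $\mathcal T_j$ denote everything revealed so far. Let $\mathcal G_j$ be the group of pairs $(O,O')$ of orthogonal matrices fixing $\mathcal U_j$ and $\mathcal V_j$ pointwise. It acts by $(U_A,V_A)\mapsto(OU_A,O'V_A)$. We prove two claims by induction:

1. Given $\mathcal T_j$, the law of $(U_A,V_A)$ is invariant under $\mathcal G_j$.
2. The pair $(U_A^T\mathcal U_j,V_A^T\mathcal V_j)$ has the law of $(\mathcal K_j,\mathcal K'_j)$.

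Both hold for $j=0$. Assume them for $j-1$. The second claim bounds the dimensions, so the enlargement is almost surely possible.

Given $\mathcal T_{j-1}$, consider the subgroup of $\mathcal G_{j-1}$ fixing $\mathcal U_j^-$ and $\mathcal V_j^-$ pointwise. It preserves the conditional law, and it multiplies the two new answers by $O$ and $O'$. The stabilizer of these answers is $\mathcal G_j$. The fact above gives claim 1.

Next, condition on $\mathcal T_{j-1}$ and on $(U_A^T\mathcal U_{j-1},V_A^T\mathcal V_{j-1})$. This pair is unchanged by $\mathcal G_{j-1}$, so the conditional law remains invariant. Applying a Haar element of $\mathcal G_{j-1}$ shows that the two added $l$-dimensional spaces, after multiplication by $U_A^T$ and $V_A^T$, are independent and uniform in the respective orthogonal complements. Adding the ranges of two independent Gaussian blocks has the same effect. So (6.8) becomes (3.8), which gives claim 2.

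Now set $R=(I-\Pi_{\mathcal U_p})A$, and choose a leading unit right singular vector $v$ of $R$ as a measurable function of $R^TR$. Given $\mathcal T_p$ and $R^TR$, the vector $w=(I-\Pi_{\mathcal U_p})Bv$ is fixed. By claim 1, the vector $Rv$ is uniform on the sphere of radius $\|R\|$ in $\mathcal U_p^\perp$, whose dimension is at least $m/2$.

A fixed coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $\beta$ in absolute value with probability at most $2e^{-d\beta^2/2}$ [2, Lemma 2.2]. Apply this in the direction of $w$, with $\beta=t\sqrt{2/m}$. Except with probability at most $2e^{-t^2/2}$,

$$\|A-B\|\ge\|Rv-w\|\ge\|R\|\sqrt{1-2t^2/m}.$$

Here $\|R\|=\Delta(U_A^T\mathcal U_p)$. The same argument applies to $A^T$ and $\mathcal V_p$. Claim 2 now gives the first assertion of the lemma.

Finally, suppose that an extra round applies only $A$; the other side is symmetric. Its answers are unchanged by the rotations $(I,O')$ with $O'$ fixing $\mathcal V_{p+1}^-$ pointwise, so the conditional law remains invariant under these rotations. As above, $V_A^T\mathcal V_{p+1}^-$ has the law of $\mathcal K'_p+\operatorname{ran}X^{(p+1)}$, whose dimension is at most $3p^2l\le m/2$. The last argument, applied to $A^T$ and $\mathcal V_{p+1}^-$, gives the second assertion. ∎
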